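# The price of passing to ranks: optimal spectral embedding at every noise level

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much information about latent geometry is lost when the entries of a data matrix are replaced by their ranks. The data are inner products or squared distances among $n$ random points, perturbed by noise of level $\sigma\in[0,1]$ and distorted by an unknown increasing function.

There are three main results. First, the optimal root-mean-square error attainable from the ranks has exact order
$$\sigma n^{-1/2}+\sigma^{1/2}n^{-3/2}+n^{-3}.$$
Second, an iterated pass-to-ranks spectral embedding attains this rate in polynomial time, without knowing the distortion or the noise distribution. At constant noise level it requires no moments. Third, for Gaussian noise, the spectral embedding of the undistorted data can be reproduced from the ranks, with a discrepancy negligible relative to its own error, if and only if $n^2\sigma\to\infty$.

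## 1. Introduction and background

This paper concerns spectral methods for symmetric data matrices whose entries are trustworthy only through their order. Similarity scores and edge weights are often recorded on an arbitrary scale or contaminated by extreme values. A common remedy is to *pass to ranks* before computing eigenvectors.

Cape, Yu, and Liao (2024) proved consistency and asymptotic normality for this procedure in blockmodels. They found that it can be more or less efficient than embedding the raw data. They also showed numerically that it can reflect continuous latent geometry, and left the theory of that setting open (their Section 6.5.2). Liao and Cape (2025) sharpened the spectral analysis and computed the efficiency ratio for a single block. These comparisons involve one particular estimator. Behind them lies the question of what the ranks themselves retain.

Recovering geometry from order is also the aim of nonmetric multidimensional scaling (Shepard, 1962; Kruskal, 1964; Guttman, 1968). For noiseless distances, Kleindessner and von Luxburg (2014) proved consistency, and Arias-Castro (2017) bounded the maximum error by $O((\log n/n)^{1/d})$ for uniform samples. Ellenberg and Jain (2019) settled the worst-case exponent for triplet comparisons on a line and gave evidence of faster rates for random points.

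With noise, Jain, Jamieson, and Nowak (2016) treat independent comparisons with a known link. Ganti, Balzano, and Willett (2015) study low-rank matrices under an unknown Lipschitz link and bound the error after one iteration of an alternating algorithm. These works do not determine how the optimal error from a complete ranking depends on the noise level, or when ranking costs nothing.

### 1.1 Overview and contributions of this paper

For a continuous latent position model, the optimal error has three regimes.

| Noise level | Optimal error from ranks | Error of the undistorted embedding |
|---|---|---|
| $n^{-2}\le\sigma\le1$ | $\sigma n^{-1/2}$ | $\sigma n^{-1/2}$ |
| $n^{-3}\le\sigma\le n^{-2}$ | $\sigma^{1/2}n^{-3/2}$ | $\sigma n^{-1/2}$ |
| $0\le\sigma\le n^{-3}$ | $n^{-3}$ | $\sigma n^{-1/2}$ |

Theorems 1 and 2 establish these rates with no logarithmic factors. Theorem 3 shows that $n^{-2}$ is also the threshold for first-order equivalence. Above it, the ranks determine the undistorted embedding together with its random error.

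The middle regime has a simple explanation. Each node takes part in about $n^3\sigma$ comparisons close enough for noise to reverse them, and each such comparison measures its position to accuracy $\sigma$. The difficulty is that all positions are unknown at once and these near ties are strongly dependent. Proposition 1 controls them uniformly over low-rank perturbations.

Several ideas are borrowed. Comparing observed and fitted ranks is related to Guttman's rank images. The large-noise update is that of Ganti et al. (2015), and its analysis adapts the calibration inequality of Kakade et al. (2011). The $n^{-3}$ lower bound uses near-tie counting as in Ellenberg and Jain (2019). Lemma 6 combines Hoeffding's (1963) averaging over blocks with a sunflower argument in the manner of Erdős and Tetali (1990). Theorem 3 uses a one-step correction in the sense of Le Cam. Proofs are in the appendix.

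### 1.2 Notation

Let $N=n(n-1)/2$. For a symmetric matrix $M$, the matrix $\widetilde R_M$ contains the ranks of the entries $\{M_{ij}\}_{i<j}$ divided by $N+1$. It is symmetric with zero diagonal, and ties are broken arbitrarily.

Norms are normalized:
$$\langle M,M'\rangle=n^{-2}\sum_{i,j}M_{ij}M'_{ij},\qquad \|M\|^2=\langle M,M\rangle,\qquad \|M\|_1=n^{-2}\sum_{i,j}|M_{ij}|.$$
Also, $\|M\|_{\rm op}$ is the spectral norm divided by $n$, so $|\langle M,M'\rangle|\le\sqrt{\operatorname{rank}M'}\,\|M\|_{\rm op}\|M'\|$. For arrays $(u_i)_{i\le n}$, write $\|u\|^2=n^{-1}\sum|u_i|^2$ and $\|u\|_1=n^{-1}\sum|u_i|$.

Functions act on matrices entrywise. The map $\operatorname{std}$ subtracts the mean entry and rescales to unit norm. The symbol $\operatorname{avg}$ averages over ordered quadruples $(i,j,k,l)$ of distinct indices. With subscripts, it averages over the listed indices only.

## 2. Iterated spectral embedding with rank statistics

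Let $\mathsf J=\mathrm{Id}-11^\top/n$, and define
$$\mathcal M=\{M=M^\top:\operatorname{rank}(\mathsf JM\mathsf J)\le d\}.$$
A nearest point $\operatorname{Proj}M\in\mathcal M$ is obtained by replacing the component $\mathsf JM\mathsf J$ of $M$ by its truncation to the $d$ eigenvalues of largest modulus. Let $\mathcal M^*$ consist of the matrices in $\mathcal M$ with mean zero and unit norm. Both algorithms use a constant $K$, which need only be large enough.

**Algorithm 1 (Initial embedding).**

1. Let $\widehat\Gamma$ be a best rank-$\lceil\sqrt n\rceil$ approximation of $\widetilde R_A$, and set $U=\widetilde R_{\widehat\Gamma}$.
2. Let $m=\lceil\log n\rceil$. Consider the nondecreasing functions $f:[0,1]\to\{0,1/m,\dots,1\}$ that are constant on $m$ equal subintervals and have standard deviation at least $1/K$ under the uniform law. Choose one minimizing $\|f(U)-\operatorname{Proj}f(U)\|$.
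3. Return $Q_0=\operatorname{std}\operatorname{Proj}f(U)$.

**Algorithm 2 (Iterated pass-to-ranks embedding).** Start from $Q=Q_0$ and repeat the following $n^7$ times. Return the final iterate $\widehat Q$.

1. Let $\bar Q$ be $Q$ with entries clipped to $[-K,K]$.
2. If $\sigma\le n^{-1/2}$, set $G=\widetilde R_A-\widetilde R_Q$. Otherwise set $G=\widetilde R_A-\hat f(\bar Q)$ off the diagonal and $G_{ii}=0$. Here $\hat f$ minimizes $\|G\|$ among nondecreasing $K$-Lipschitz functions $[-K,K]\to[0,1]$.
3. Set $G^+=G-K^2(Q-\bar Q)$, and replace $Q$ by $\operatorname{std}\operatorname{Proj}(Q+n^{-6}G^+)$.

Algorithm 1 searches at most $4^m$ functions. The whole procedure therefore uses polynomially many sorts, eigendecompositions, and convex quadratic programs. Its only information about the noise is whether $\sigma\le n^{-1/2}$.

## 3. Matrix-valued data with latent geometry

**Definition 1.** Fix $d\ge2$ and a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior. Let $\nu$ be a distribution on $\Omega$ with a positive Lipschitz density. Let $\kappa$ be one of the kernels

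- **(a)** $\kappa(x,y)=x^\top By$, with $B$ symmetric and invertible and $0\notin\Omega$;
- **(b)** $\kappa(x,y)=-|x-y|^2/2$.

Draw $X_1,\dots,X_n$ independently from $\nu$ and set
$$P_{ij}=\kappa(X_i,X_j),\qquad A_{ij}=A_{ji}=h(P_{ij}+\varepsilon_{ij})\quad(i\le j).$$
The function $h$ is strictly increasing. The $\varepsilon_{ij}$ are i.i.d. and independent of the positions. Fix $M_0\ge1$. The noise has *level* $\sigma\in(0,1]$ if
$$\mathbb E\exp\{\min(\varepsilon_{12}^2,1)/(4\sigma^2)\}\le2,\qquad \Pr[|\varepsilon_{12}|\le M_0]\ge\tfrac12.$$
Level zero means $\varepsilon=0$. Both $\sigma$ and the noise law may depend on $n$.

The law $\mathsf{Normal}(0,\sigma^2)$ has level $\sigma$. Every fixed distribution, including the Cauchy, has level one for a suitable $M_0$. Kernel (a) includes degree-corrected mixed-membership models with a full-rank connectivity matrix and a latent distribution as above.

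Ranks do not identify location or scale, so the target is
$$P^*=\operatorname{std}P=(P-\mu_n11^\top)/s_n.$$
Here $\mu_n,s_n$ differ by $O_{\mathbb P}(n^{-1/2})$ from the mean $\mu_0$ and standard deviation $s_0$ of $P_{12}$. Let $\mathcal R=\kappa(\Omega\times\Omega)$, and let $H$ and $p$ be the distribution function and density of $P_{12}$.

Even without noise, $\widetilde R_A$ approximates $H(P)$ rather than an affine image of $P$. An entrywise nonlinearity preserves block structure, but by Lemma 2 it does not preserve the present structure. This is why a single embedding step is insufficient.

## 4. Main results

Throughout, $K\ge K_0(\kappa,\nu)$ is fixed. Constants may depend on $\kappa,\nu,M_0,K$ and a confidence parameter $\alpha>0$. They do not depend on $n$, $h$, $\sigma$, or the noise law. Define
$$r=\frac{\sigma}{\sqrt n}+\frac{\sqrt\sigma}{n^{3/2}}+\frac1{n^3}.$$

### 4.1 Bounding rank inversions

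For an interval $I$, define the weighted inversion count
$$\mathcal I(Q)=\operatorname{avg}\,(P_{kl}-P_{ij})_+\,1\{P_{ij}\in I,\ Q_{kl}<Q_{ij}\}.$$

**Proposition 1 (Low-rank perturbations create inversions).** There are a compact interval $I\subset\operatorname{int}\mathcal R$ and constants $c_0,c,C>0$ such that the following holds with probability at least $1-\alpha$ for large $n$. Every $Q\in\mathcal M^*$ with $\|Q-P^*\|\le c_0$ satisfies
$$\mathcal I(Q)+\|Q-\bar Q\|^2\ge c\|Q-P^*\|^2-Cn^{-6}.$$

### 4.2 Optimal rates

**Theorem 1 (Upper bound at every noise level).** For each $\alpha>0$ there are $C,n_0$ such that, for all $n\ge n_0$, all $\sigma\in[0,1]$, all $h$, and all noise laws of level $\sigma$,
$$\Pr\big[\|\widehat Q-P^*\|\le Cr\big]\ge1-\alpha.$$

By the Davis–Kahan theorem, the leading $d$ eigenvectors of $\mathsf J\widehat Q\mathsf J$ then recover the positions, up to an affine map, with root-mean-square error $O_{\mathbb P}(r)$.

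**Theorem 2 (Matching lower bound).** Let the noise be $\mathsf{Normal}(0,\sigma^2)$ with $0\le\sigma\le1$. There is $c>0$ such that, for large $n$, every function $\check Q$ of $\widetilde R_A$ satisfies
$$\Pr\big[\|\check Q-P^*\|\ge cr\big]\ge c.$$
This holds even when $\kappa,\nu,h,\sigma$ are known.

### 4.3 Asymptotic equivalence

An oracle that knows $h$ can embed the undistorted data and obtain
$$Q^{\rm raw}=\operatorname{std}\operatorname{Proj}(P+\varepsilon).$$
Under Gaussian noise, its error has exact order $\sigma/\sqrt n$ in both $\|\cdot\|$ and $\|\cdot\|_1$.

**Theorem 3 (When passing to ranks is free).** Let the noise be $\mathsf{Normal}(0,\sigma_n^2)$ with $0<\sigma_n\le1$. There exist functions $\widetilde Q_n$ of $\widetilde R_A$, allowed to depend on $(\kappa,\nu,\sigma_n)$, such that
$$\|\widetilde Q_n-Q^{\rm raw}\|_1=o_{\mathbb P}(\sigma_n/\sqrt n)$$
if and only if $n^2\sigma_n\to\infty$.

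## 5. Discussion

### 5.1 Ranks versus rank-based algorithms

Theorem 3 separates the cost of ranking from the cost of a particular algorithm. When $n^2\sigma\to\infty$, any first-order disadvantage relative to $Q^{\rm raw}$ can be removed without returning to the original values. When $n^{-3}\le\sigma\le n^{-2}$, the squared error of the best rank-based method exceeds that of $Q^{\rm raw}$ by a factor of order $(n^2\sigma)^{-1}$.

### 5.2 Scope

The dimension is fixed and the noise is identically distributed. The step size and iteration count establish polynomial complexity and are not practical recommendations. Theorem 1 is free of the noise distribution, whereas Theorem 3 assumes Gaussian noise and uses the model to construct its correction.

## 6. Conclusion

For continuous latent geometry, the cost of passing to ranks is governed by the ratio of the noise level to the spacing $n^{-2}$ between consecutive entries. It remains open to find the exact efficiency when $n^2\sigma$ tends to a positive constant, and to make the correction in Theorem 3 adaptive to the noise law.

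## Appendix A

We may take $h$ to be the identity. A *good event* is one whose probability can be made arbitrarily close to one for large $n$ by adjusting constants. Only finitely many such events are intersected.

Put $\phi(x)=(1,x)\in\mathbb R^{d+1}$. For a function $u:\Omega\to\mathbb R^{d+1}$, or an array $(u_i)$, write respectively
$$\Delta_u(x,y)=u(x)\cdot\phi(y)+u(y)\cdot\phi(x),\qquad (\Delta_u)_{ij}=u_i\cdot\phi(X_j)+u_j\cdot\phi(X_i).$$
The matrices $\Delta_u$ form a linear space $T$ containing $P$ and $11^\top$. We always work on the event that the sample Gram matrix of $\phi$ is close to its positive definite limit.

### A.1 Latent kernels and their properties

**Lemma 1.** For every $x\in\Omega$, the variable $\kappa(x,X_1)$ has a density $p_x\le C$. The density $p$ has bounded variation and is bounded below on compact subsets of $\operatorname{int}\mathcal R$.

*Proof.* The first claim follows from the volume of a slab in case (a), where $|Bx|\ge c$. In case (b) it follows from the volume of a spherical shell, since $d\ge2$.

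The density of $\nu$, extended by zero, has bounded variation. In case (a), so do its marginals $p_x$, uniformly in $x$, and hence so does $p$. In case (b), $X_1-X_2$ has a compactly supported Lipschitz density $f$. Then $p(-t)=(2t)^{d/2-1}\int_{S^{d-1}}f(\sqrt{2t}\,\theta)\,d\theta$ for $t>0$, which has bounded variation.

Finally, apply the $L^1$ Poincaré inequality on $\Omega^2$ to $\kappa$ clipped to $[s,s+t]$. It gives
$$H(s+t)-H(s)\ge ct\min\{H(s),1-H(s+t)\}.\qquad\blacksquare$$

Let $m_x(s)$ be the vector density defined by $\int f\,m_x=\mathbb E[f(\kappa(x,X_1))\phi(X_1)]$. Then $|m_x|\le Cp_x\le C$.

**Lemma 2 (Identifiability).** Suppose $f(\kappa)\in L^2(\nu\otimes\nu)$ equals almost everywhere either

1. $\Delta_u$ for some $u\in L^2(\nu)$, or
2. $a(x)+a(y)+\sum_{k\le d}\lambda_kb_k(x)b_k(y)$ for some $a,b_k\in L^2(\nu)$.

Then $f$ is affine almost everywhere on $\mathcal R$.

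*Proof.* In both cases the kernel has finite rank, say $\ell$. Each $s\in\operatorname{int}\mathcal R$ equals $\kappa(x_0,y_0)$ at interior points where both partial gradients are nonzero. On a small product neighborhood, take a minimal representation $f(\kappa)=\sum a_k(x)b_k(y)$. Choose smooth compactly supported $\chi_k$ dual to the $b_k$. Then $a_k(x)=\int f(\kappa(x,y))\chi_k(y)\,dy$ is smooth, as one sees by using $\kappa(x,y)$ as an integration coordinate. The same holds for $b_k$. Thus $f$ has a smooth version.

Let $w\in\mathbb C^d$, with $w\cdot w=0$ in case (b). Differentiating in $y$ along $w$ gives
$$\partial_w^kf(\kappa)=f^{(k)}(\kappa)z^k,\qquad z=w\cdot\nabla_y\kappa.$$
At $y=y_0$, these functions of $x$ span at most $\ell$ dimensions. For suitable $w$, the function $z$ is nonconstant on a connected piece of $\{x:\kappa(x,y_0)=s\}$, so its powers are independent there. Hence at most $\ell$ of the numbers $f^{(k)}(s)$ are nonzero. If $f^{(\ell)}$ were nonzero on an interval, all lower derivatives would have finitely many zeros there, a contradiction. So $f$ is a polynomial, and the functions in either representation may be taken to be polynomials.

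Suppose $f$ has degree $k\ge2$. Then $z^k$ is a multiple of a $k$th derivative in $y$. In the first case, all such derivatives are affine in $x$, which is impossible. In the second, they span at most $d$ dimensions modulo constants. But as $w,y$ vary, the functions $z^k$ span all forms of degree $k$ for kernel (a). For kernel (b), their span contains all linear forms and a quadratic form. Both spaces are too large. ∎

Let $\mathcal N=\{u:\Delta_u\text{ is an affine function of }\kappa\}$. Integration against $\phi(y)$ shows that $\mathcal N$ is a finite-dimensional space of polynomials. Define
$$\mathcal E_I(u)=2\,\mathbb E\big[1_I(\kappa)p(\kappa)\{\Delta_u-\mathbb E(\Delta_u\mid\kappa)\}^2\big],$$
where the kernels are evaluated at $(X_1,X_2)$.

**Lemma 3 (Coercivity).** For every sufficiently large compact interval $I\subset\operatorname{int}\mathcal R$,
$$\mathcal E_I(u)\ge c\operatorname{dist}(u,\mathcal N)^2.$$

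*Proof.* Choose a compact interval $I'\subset\operatorname{int}\mathcal R$ and $c_1>0$ such that, for all $x\in\Omega$ and unit vectors $w$,
$$\Pr[\kappa(x,X_1)\in I']\ge\tfrac34,\qquad \Pr[|w\cdot\phi(X_1)|\ge2c_1]\ge\tfrac34.\tag{1}$$
Expanding the square gives $\mathcal E_I(u)=\int u^\top Du\,d\nu+\iint u(x)^\top\Gamma(x,y)u(y)\,d\nu\,d\nu$, where
$$\begin{aligned}D(x)&=4\,\mathbb E[(1_Ip)(\kappa(x,X_1))\,\phi(X_1)\phi(X_1)^\top],\\ \Gamma(x,y)&=4(1_Ip)(\kappa(x,y))\,\phi(y)\phi(x)^\top-8\int_Im_xm_y^\top.\end{aligned}\tag{2}$$
For $I=\mathcal R$, (1) gives $D\succeq c\,\mathrm{Id}$, and $\Gamma$ is bounded. The associated operator is nonnegative and is a compact perturbation of an invertible operator. It is therefore coercive on the orthogonal complement of its kernel. By Lemma 2, that kernel is $\mathcal N$.

Finally, $0\le\mathcal E_{\mathcal R}(u)-\mathcal E_I(u)\le C|\mathcal R\setminus I|\,\|u\|^2$, and both forms are unchanged by adding an element of $\mathcal N$. ∎

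Fix such an $I$ containing $I'$ in its interior.

**Lemma 4 (Entry counts and the rank matrix).** The following hold on a good event.

**(a)** For every symmetric $F$, with $\mathcal B_F=\{|P_{kl}-P_{ij}|\le|F_{ij}|+|F_{kl}|\}$,
$$\operatorname{avg}1_{\mathcal B_F}\le C(\|F\|+n^{-1}),\qquad \operatorname{avg}|P_{kl}-P_{ij}|1_{\mathcal B_F}\le C\|F\|(\|F\|+n^{-1}).$$

**(b)** Off the diagonal, $\widetilde R_A=g(P^*)+W+V$, with $\|V\|\le C/n$ and $\|W\|_{\rm op}\le Cn^{-1/2}$. Given the positions, the $W_{ij}$, $i<j$, are independent, centered, and sub-Gaussian with parameter $C\sigma$. The function $g:\mathbb R\to[0,1]$ is determined by the positions and the noise law, and is nondecreasing and $K$-Lipschitz. Whenever $P_{ij}\in I$ and $P_{kl}>P_{ij}$,
$$g(P^*_{kl})-g(P^*_{ij})\ge c(P_{kl}-P_{ij}).$$

*Proof.* Let $H_n$ be the empirical distribution of $\{P_{ij}\}_{i<j}$. Partition $\mathcal R$ into intervals $J$ of length about $M/n$, and fix a small $\theta\in(0,1)$.

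In the Hoeffding decomposition of $H_n(J)-H(J)$, the linear term averages independent variables bounded by $C|J|$. It exceeds $\theta|J|/2$ in modulus with probability at most $2e^{-cn}$. The degenerate term has variance at most $C|J|/n^2$. By Chebyshev's inequality and a union bound, $|H_n(J)-H(J)|\le\theta|J|$ for all $J$, except with probability $C/(\theta M)^2+o(1)$.

Thus an interval of length $t$ has $H_n$-mass at most $C(t+1/n)$. Part (a) follows by fixing whichever of $F_{ij},F_{kl}$ is larger in modulus and summing over the other pair.

Let $\widetilde H$ interpolate $H_n$ linearly on the grid. It is within $C/n$ of $H_n$. Its slope is at most $\|p\|_\infty+1$, and at least $c$ near $I$. With $\varepsilon',\varepsilon''$ fresh noise variables, put
$$F(a)=\mathbb E_{\varepsilon'}\widetilde H(a-\varepsilon'),\qquad g(q)=\mathbb E_{\varepsilon''}F(\mu_n+s_nq+\varepsilon''),\qquad W=F(A)-g(P^*).$$
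The upper Lipschitz bound holds for $K\ge K_0$. The lower bound on increments holds because $\Pr[|\varepsilon'-\varepsilon''|\le t]\ge c(t)>0$, by pigeonholing in $[-M_0,M_0]$.

Since $|F(A_{ij})-F(P_{ij})|\le C\min(|\varepsilon_{ij}|,1)$, the claims about $W$ follow, using the standard norm bound for independent sub-Gaussian entries. Given the positions and $\varepsilon_{ij}$, the normalized rank of $A_{ij}$ has variance at most $1/N$ and mean within $C/n$ of $F(A_{ij})$. This bounds $V$. ∎

For $M\in\mathcal M$, let $\mathsf N_M$ project $\mathbb R^n$ onto the orthogonal complement of $1$ and the columns of $\mathsf JM\mathsf J$. The orthogonal projection onto $T$ is $\Pi_TF=F-\mathsf N_PF\mathsf N_P$.

**Lemma 5 (Local geometry).** For sufficiently small $c_0$, the following hold on a good event.

**(a)** If $M,M'\in\mathcal M$ lie within $2c_0$ of $P^*$, then $\mathsf N_MM'\mathsf N_M$ has rank at most $d$ and norm at most $C\|M-M'\|^2$.

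**(b)** If $Q\in\mathcal M^*$, $\Delta=P^*-Q$, and $\delta=\|\Delta\|\le c_0$, then
$$\Delta=\Delta_u+aP^*+b11^\top+E,\qquad \|E\|\le C\delta^2,\quad |a|+|b|\le C\delta,\quad \|u\|\asymp\delta.$$
Here $u$ is orthogonal to $(w(X_i))_{i\le n}$ for every $w\in\mathcal N$.

*Proof.* On $1^\perp$, split $\mathsf JM'\mathsf J$ into blocks along the range of $\mathsf JM\mathsf J$ and its complement. The leading block $M'_{11}$ has singular values at least $cn$. The rank constraint forces $M'_{22}=M'_{21}(M'_{11})^{-1}M'_{12}$, which proves (a).

For (b), take $E=\Delta-\Pi_T\Delta$ and write $\Pi_T\Delta=\Delta_{u'}$ with $\|u'\|\le C\delta$. Removing from $u'$ its projection on the sampled space $\mathcal N$ gives $u,a,b$. Since $\langle\Delta,11^\top\rangle=0$ and $\langle\Delta,P^*\rangle=\delta^2/2$, taking the inner product with $\Delta$ gives $\delta^2\le C\delta\|u\|+C\delta^3$. ∎

### A.2 Proofs: a combinatorial bound for near ties

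**Lemma 6.** Let $n^{-3}\le t\le1$. Suppose every section of $\mathcal T\subset\Omega^4$ obtained by fixing three points has $\nu$-measure at most $Ct$. Let $|\omega|\le t^{-1}1_{\mathcal T}$, and let $\omega_j$ denote $\omega$ integrated over all but its first $j$ arguments.

For each $\eta\in(0,1)$, there is a random $\xi\ge0$ with $\mathbb E\xi\le C_\eta(n^3t)^{-4}$ such that, simultaneously for all $a,b\in[-1,1]^n$,
$$\begin{aligned}\big|\operatorname{avg}a_ib_j\{\omega(X_i,X_j,X_k,X_l)-\omega_2(X_i,X_j)\}\big|&\le\eta(\|a\|_1+\|b\|_1)+\xi,\\ \big|\operatorname{avg}a_i\{\omega(X_i,X_j,X_k,X_l)-\omega_1(X_i)\}\big|&\le\eta\|a\|_1+\xi.\end{aligned}$$

*Proof.* We first replace $\omega$ by $\omega_3$. Set $v=\lceil t^{-1/3}/8\rceil$ and $R=n/v$. Then $v^3t\asymp1$ and $R\asymp(n^3t)^{1/3}$.

The full average is the mean of the averages over blocks $V_1\times V_2\times V_3\times V_4$, where the sets are disjoint and have sizes $v,v,v,\lfloor n/2\rfloor$. The penalty $\|a\|_1+\|b\|_1$ is likewise the mean of its versions on $V_1,V_2$. By convexity of the supremum, it suffices to treat one block.

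For $l\in V_4$, let $D_l$ count the triples in $V_1\times V_2\times V_3$ that form an element of $\mathcal T$ with $X_l$. By the Erdős–Rado (1960) lemma, more than $6(m-1)^3$ triples contain a sunflower of size $m$. This is a family of $m$ triples that share a core and are otherwise disjoint. Given the core and $X_l$, the $m$ membership events are independent. Hence
$$\Pr[D_l>6(m-1)^3]\le3\sum_{j=0}^2v^j\frac{(Cv^{3-j}t)^m}{m!}\le\frac{C^m}{m!}.$$
All moments of $D_l$ are therefore bounded. Discarding the terms with $D_l>\sqrt R$, together with their conditional means, costs $O(R^{-12})$ in expectation, uniformly over $a,b$.

Condition on the points indexed by $V_1\cup V_2\cup V_3$. The variables
$$Y_l=1\{D_l\le\sqrt R\}\;t\sum_{i,j,k}a_ib_j\,\omega(X_i,X_j,X_k,X_l)$$
are independent and bounded by $\sqrt R$. Writing $|a|=\sum_{V_1}|a_i|$ and $|b|=\sum_{V_2}|b_j|$, we have $\mathbb EY_l^2\le C\sqrt R\,|a|/v$. Up to a normalizing factor of order $n$, the quantity to bound is
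$$S=\sup_{a,b}\Big\{\sum_l(Y_l-\mathbb EY_l)-c\eta R(|a|+|b|)\Big\}.$$
The expression is affine in each coordinate on $[-1,0]$ and on $[0,1]$. We may therefore restrict $a,b$ to $\{0,\pm1\}^v$. For $\lambda=c'\eta/\sqrt R$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb Ee^{\lambda S}\le\sum_{a,b}e^{-c''\eta^2\sqrt R(|a|+|b|)}=\big(1+2e^{-c''\eta^2\sqrt R}\big)^{2v}.$$
Jensen's inequality yields $\mathbb ES/n\le C_\eta R^{-12}$. Replacing $a$ by $-a$ gives the absolute value. The same argument applies with $b\equiv1$ and no penalty for $b$.

Finally, $\omega_3$ and $\omega_2$ are bounded. By Hoeffding's inequality, except with probability $Cn^2e^{-c\eta^2n}$, every average $\operatorname{avg}_k\omega_3(X_i,X_j,X_k)$ is within $\eta$ of $\omega_2(X_i,X_j)$. On the same event, every $\operatorname{avg}_j\omega_2(X_i,X_j)$ is within $\eta$ of $\omega_1(X_i)$. Absorb the exceptional event into $\xi$ and rescale $\eta$. ∎

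*Proof of Proposition 1.* For dyadic $t\in[n^{-3},1]$, define the near-tie measure
$$\pi_t(F)=t^{-1}\operatorname{avg}\big[1\{P_{ij}\in I,\ t<P_{kl}-P_{ij}\le2t\}\,F(i,j,k,l)\big].$$
By Lemma 1, Lemma 6 applies to its integrand multiplied by any fixed bounded function, with the four indices in any order. Only finitely many such functions are used below. Summing the expectations over $t$ shows that, on a good event, all error terms satisfy $\xi_t\le C_\eta(n^3t)^{-3}$.

Let $u$ be orthogonal to the sampled space $\mathcal N$, and write $\varrho=\|u\|$ and $Z_u=(\Delta_u)_{kl}-(\Delta_u)_{ij}$. Define
$$\mathcal H(u)=\operatorname{avg}(P_{kl}-P_{ij})1\{P_{ij}\in I,\ 0<P_{kl}-P_{ij}<Z_u\}\ \ge\ \sum_tt^2\pi_t(Z_u>2t).$$
We claim that, for each fixed $\Lambda\ge1$,
$$\mathcal H(u)+\|u1\{|u|>\Lambda\}\|^2\ge c\varrho^2\qquad\text{whenever }Cn^{-3}\le\varrho\le c.\tag{3}$$

*Step 1: nodes with large displacements.* Let $S(t)=\{i:|u_i|>t\}$ and $q(t)=|S(t)|/n$. Assign to each $u_i$ a direction $w$ from a fixed finite net. Take the net so fine that $|w\cdot\phi|\ge2c_1$ forces $u_i\cdot\phi$ to have the same sign and modulus at least $c_1|u_i|$.

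For a large constant $C_1$, consider near ties of two kinds:

- $i\in S(C_1t)$, and its direction satisfies $w\cdot\phi(X_j)\le-2c_1$;
- $k\in S(C_1t)$, and its direction satisfies $w\cdot\phi(X_l)\ge2c_1$.

If the other three nodes lie outside $S(t)$, then $Z_u>2t$. For $t$ below a constant $t_0$, (1) and the second bound of Lemma 6 show that the two masses sum to at least $(c-C\eta)q(C_1t)-C\xi_t$. By the first bound, those containing another node of $S(t)$ have mass at most $Cq(C_1t)q(t)+C\eta q(t)+C\xi_t$. The two remaining collections are disjoint. Since $q(t)\le\varrho^2/t^2$, for a large constant $C_2$ we obtain
$$\pi_t(Z_u>2t)\ge cq(C_1t)-C\eta q(t)-C\xi_t\qquad(C_2\varrho\le t\le t_0).$$
Multiply by $t^2$ and sum over $t$. With $L=4C_1C_2$,
$$\mathcal H(u)+\|u1\{|u|>\Lambda\}\|^2\ge c\|u1\{|u|>L\varrho\}\|^2-C\eta\varrho^2-C_\eta n^{-6}.\tag{4}$$
The constants $L,c,C$ do not depend on $\eta$.

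*Step 2: nodes with bounded displacements.* Suppose $\|u1\{|u|>L\varrho\}\|^2\le\theta\varrho^2$ for a small constant $\theta$. Put $v_i=u_i1\{|u_i|\le L\varrho\}/\varrho$.

Each term of $Z_v^2$ involves at most two of the $v_i$, and each term of $Z_v$ involves one. Lemma 6 therefore gives, up to errors $C(\eta+\xi_t)$,
$$\pi_t(Z_v^2)\approx\operatorname{avg}_iv_i^\top D_t(X_i)v_i+\operatorname{avg}_{i,j}v_i^\top\Gamma_t(X_i,X_j)v_j,\qquad \pi_t(Z_v)\approx\operatorname{avg}_iv_i\cdot\ell_t(X_i).$$
The coefficients are uniformly bounded. Their terms are those of (2), with one density averaged over shifts of size between $t$ and $2t$. Lebesgue differentiation and continuity of translation in $L^1$ show that, almost everywhere as $t\to0$,
$$D_t\to D,\qquad \Gamma_t\to\Gamma,\qquad \ell_t(x)\to2\int_Im_xp-2\int_Im_xp=0.$$
By dominated convergence and the law of large numbers, the coefficients may be replaced by these limits at arbitrarily small cost, uniformly over small dyadic $t$ and $\max|v_i|\le L$.

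To apply Lemma 3, approximate $D$, $\Gamma$, and a basis of $\mathcal N$ in $L^1$ by step functions on a fixed finite partition of $\Omega$. Divide each cell into pieces of equal $\nu$-mass, one for each sample point in it. Let $\tilde v$ take the value $v_i$ on the corresponding piece. Cell frequencies converge, so the empirical quadratic form is arbitrarily close to $\mathcal E_I(\tilde v)$, uniformly in $v$. The norm of $\tilde v$ is close to one. Its projection on $\mathcal N$ is $O(\sqrt\theta)$ plus an arbitrarily small error.

Consequently, $\pi_t(Z_v^2)\ge c$, while $|\pi_t(Z_v)|$ is as small as desired. Both $|Z_v|$ and the total mass of $\pi_t$ are bounded. Hence $\pi_t((Z_v)_+)\ge c$, and so $\pi_t(Z_v>c_2)\ge c_2$ for a constant $c_2$ independent of small $\theta,\eta$.

Near ties containing a node of $S(L\varrho)$ have mass at most $C(\theta+\xi_t)$. Choose $\theta$ small and $t\in(c_2\varrho/4,c_2\varrho/2]$. If $n^3\varrho$ is large enough, then $\mathcal H(u)\ge c_2t^2/2$. This proves (3) in the present case. In the opposite case, (4) proves it once $\eta$ is small relative to $\theta$.

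*Step 3: from $T$ to $\mathcal M^*$.* We may assume $\delta=\|Q-P^*\|\ge Cn^{-3}$. Decompose $\Delta$ as in Lemma 5(b). If $0<P_{kl}-P_{ij}<s_nZ_u/3$, then
$$Q_{kl}-Q_{ij}<-(P_{kl}-P_{ij})/s_n+|E_{ij}|+|E_{kl}|.$$
Lemma 4(a) thus gives $\mathcal I(Q)\ge\mathcal H(s_nu/3)-C\delta^2(\delta^2+1/n)$.

Row $i$ of $\Delta_u$ has root-mean-square at least $c|u_i|-C\delta$. Also, $\Delta_u-(\bar Q-Q)+E$ has bounded entries. For a sufficiently large fixed $\Lambda$, it follows that
$$\|u1\{|u|>\Lambda\}\|\le C(\|Q-\bar Q\|+\delta^2).$$
Apply (3) to $s_nu/3$ and take $c_0$ small. ∎

### A.3 Proofs: the upper bound

**Lemma 7 (Initialization).** $\|Q_0-P^*\|\to0$ in probability, uniformly over the noise laws in Definition 1.

*Proof.* By Lemma 4(b), $\|\widetilde R_A-g(P^*)\|_{\rm op}\le Cn^{-1/2}$. Partitioning $\Omega$ into small cells gives a matrix $\Gamma_0$ of rank at most $\sqrt n$ with $\|\Gamma_0-g(P^*)\|=o(1)$. Optimality of $\widehat\Gamma$ gives
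$$\|\widehat\Gamma-g(P^*)\|^2\le\|\Gamma_0-g(P^*)\|^2+2\langle\widetilde R_A-g(P^*),\widehat\Gamma-\Gamma_0\rangle=o(1).$$
In the units of $P$, the function $g$ is uniformly within $o_{\mathbb P}(1)$ of $s\mapsto\mathbb EH(s+\varepsilon''-\varepsilon')$. On each compact subinterval of $\operatorname{int}\mathcal R$, the latter has slope bounded below, uniformly over noise laws. So $\widehat\Gamma$ and $P$ order all but a vanishing fraction of pairs of entries alike. Hence $\|U-H(P)\|\to0$.

Let $e(f)$ be the $L^2$ distance from $f(H(\kappa))$ to the kernels of the second form in Lemma 2. For Lipschitz $f$, approximation by step kernels gives $\operatorname{dist}(f(U),\mathcal M)\to e(f)$. The convergence is uniform over all nondecreasing $f:[0,1]\to[0,1]$. Indeed, this class is compact in $L^2$, and the entries of $U$ form a uniform grid.

The function $e$ is continuous. By Lemma 2, its nonconstant zeros are exactly the increasing affine images of $H^{-1}$. For $K\ge K_0$, one of these has standard deviation above $2/K$, and the search class approximates it. The selected $f$ therefore satisfies $e(f)\to0$. Compactness and the lower bound on its standard deviation give $\|Q_0-\operatorname{std}H^{-1}(U)\|\to0$. Finally, $H^{-1}$ is continuous. ∎

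**Lemma 8 (Drift).** On a good event, every $Q\in\mathcal M^*$ with $\Delta=P^*-Q$ and $\delta=\|\Delta\|\le c_0$ satisfies
$$\langle G^+,\Delta\rangle\ge c\delta^2-Cr^2,\qquad \|G^+\|_{\rm op}\le C\sqrt\delta+o(1),\qquad \|G^+\|\le C.$$

*Proof.* Take $K_0\ge2$ large enough that $\max|P^*_{ij}|\le K$. Then
$$\langle\bar Q-Q,\Delta\rangle\ge\|Q-\bar Q\|^2,\qquad \|Q-\bar Q\|\le\delta.\tag{5}$$
The bound on $\|G^+\|$ is immediate.

*Case 1: $\sigma\le n^{-1/2}$.* Write $G=(\widetilde R_P-\widetilde R_Q)+\Xi$, where $\Xi=\widetilde R_A-\widetilde R_P$. Expanding ranks as sums of indicators gives
$$\langle\widetilde R_P-\widetilde R_Q,\Delta\rangle=\frac2{n^2(N+1)}\sum|\Delta_e-\Delta_{e'}|\ge c\,\mathcal I(Q).\tag{6}$$
The sum runs over unordered pairs of entries that $P$ and $Q$ rank oppositely. Lemma 4(a) also gives $\|\widetilde R_P-\widetilde R_Q\|^2\le C(\delta+1/n)$.

To control $\Xi$, put $\chi_{j,e}=1\{A_e<A_{ij}\}-1\{P_e<P_{ij}\}$ and
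$$\zeta_i=\frac1n\sum_j\Xi_{ij}\phi(X_j)=\frac1{n(N+1)}\sum_{j\ne i}\sum_{e\ne ij}\chi_{j,e}\,\phi(X_j).$$
Integrating over any node that belongs to exactly one of $e$ and $\{i,j\}$ bounds the mean of $|\chi_{j,e}|$ by $C\min(|\varepsilon_e|+|\varepsilon_{ij}|,1)$. This bound has second moment $O(\sigma^2)$. In particular, $\mathbb E\|\Xi\|^2\le C\sigma=o(1)$.

Condition on $X_i$. Each term involves a set of two or three other nodes, and terms with disjoint sets are independent. There are $O(n^3)$ pairs of terms whose sets have a union of size at most three. Each contributes covariance $O(\sigma)$. There are $O(n^5)$ other overlapping pairs. In each, one term has three nodes, including a node absent from the other term. Integrating that node first bounds the covariance by $O(\sigma^2)$. The total conditional variance is therefore $O(\sigma^2/n+\sigma/n^3)$.

Terms with $e\cap\{i,j\}\ne\emptyset$ contribute $O(\sigma/n)$ to the conditional mean. For the others, let $z=\varepsilon_{ij}-\varepsilon_e$, which is symmetric. Since $p_x\le C$ and $p$ has bounded variation, they contribute at most
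$$C\,\mathbb E\int_{\mathcal R}|H(s+z)+H(s-z)-2H(s)|\,ds\le C\,\mathbb E\min(z^2,1)\le C\sigma^2.$$
As $\sigma^2\le\sigma/\sqrt n$, we get $\mathbb E\|\zeta\|^2\le Cr^2$. Lemma 5 now gives $|\langle\Xi,\Delta\rangle|\le Cr\delta+o(\delta^2)$ on a good event. Combine this with (5), (6), and Proposition 1.

*Case 2: $\sigma>n^{-1/2}$.* Here $1/n\le r$. Let $\rho=g(P^*)-\hat f(\bar Q)$ off the diagonal and $\rho_{ii}=0$, so that $G=\rho+W+V$. Every inversion counted by $\mathcal I(Q)$ satisfies $\rho_{kl}-\rho_{ij}\ge c(P_{kl}-P_{ij})$. Lemma 4(a) and Proposition 1 give
$$\|\rho\|^2+\|Q-\bar Q\|^2\ge c\delta^2-Cr^2.\tag{7}$$

We need a uniform noise bound. Given the positions, let $F$ be obtained from $(\rho,\Delta)$ by fixed, uniformly Lipschitz entrywise maps that vanish at $(0,0)$. Allow any admissible function in place of $\hat f$. On the set $\|\rho\|+\delta\le t$, the resulting class has radius $Ct$. Its metric entropy at scale $\epsilon$ is at most $Cn\log(Ct/\epsilon)+C/\epsilon$, because $\Delta$ has bounded rank and the admissible functions are Lipschitz.

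The increments of $\langle W,F\rangle$ are sub-Gaussian with parameter $C\sigma\|F-F'\|/n$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives, for $t\ge1/n$ and with probability at least $1-2e^{-n}$,
$$\sup|\langle W,F\rangle|\le C\frac\sigma n(t\sqrt n+\sqrt t)\le Crt.$$
A union bound over dyadic $t$ yields
$$|\langle W+V,F\rangle|\le Cr(\|\rho\|+\delta+r).\tag{8}$$
Comparing the squared errors of $\hat f$ and $g$, and applying (8) to each residual, gives $\|\rho\|\le C(\delta+r)$. This proves the operator norm bound.

For a small constant $\lambda\in(0,1)$, let $v=(g+\lambda\,\mathrm{id})^{-1}$ and $\psi(q)=v(\hat f(q)+\lambda q)$. The function $g\circ v$ is nondecreasing and $K/(K+\lambda)$-Lipschitz. So $g\circ\psi$ is admissible, and $g\circ\psi-\hat f=\lambda(\mathrm{id}-\psi)$. Optimality of $\hat f$ over a convex class gives $\langle G,\bar Q-\psi(\bar Q)\rangle\le0$. Hence
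$$\langle G,\Delta\rangle\ge\langle G,F\rangle,\qquad F=P^*-\psi(\bar Q)+\bar Q-Q.$$
Off the diagonal, $P^*-\psi(\bar Q)=\vartheta\{\rho+\lambda(P^*-\bar Q)\}$ entrywise, with $1/(K+\lambda)\le\vartheta\le1/\lambda$. Two applications of the arithmetic–geometric mean inequality give
$$\langle\rho,F\rangle\ge\frac{\|\rho\|^2}{4(K+1)}-\frac\lambda2\delta^2-(K+1)\|Q-\bar Q\|^2.$$
Since $K^2\ge K+2$, the drift bound follows from (5), (7), and (8) for sufficiently small $\lambda$. ∎

*Proof of Theorem 1.* Consider one step from $Q$ with $\delta\le c_0$. Put $\tau=n^{-6}$, $\gamma=\|G^+\|_{\rm op}$, $Z=Q+\tau G^+$, and $M=\operatorname{Proj}Z$.

By Weyl's inequality, $\|Z-M\|_{\rm op}\le\tau\gamma$. Since $M-Q$ has bounded rank, $\|M-Q\|\le C\tau\gamma$. Also, $Z-M=\mathsf N_M(Z-M)\mathsf N_M$. Lemma 5(a) therefore gives
$$\|M-P^*\|^2\le\|Z-P^*\|^2+2\langle Z-M,P^*-M\rangle\le\|Z-P^*\|^2+C\tau\gamma\|M-P^*\|^2.$$
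Centering cannot increase the distance to $P^*$. For unit-norm $Q'$, we have $\|sQ'-P^*\|^2=(s-1)^2+s\|Q'-P^*\|^2$. So rescaling multiplies the squared distance by at most $1+C\tau\gamma$. By Lemma 8, after decreasing $c_0$, the next error satisfies
$$\delta_+^2\le(1+C\tau\gamma)\{\delta^2-2\tau(c\delta^2-Cr^2)+C\tau^2\}\le(1-c\tau)\delta^2+C\tau r^2,$$
where we used $\tau\le r^2$. By Lemma 7 and induction, all iterates remain within $c_0$ of $P^*$. After $n^7$ steps, the squared error is at most $e^{-cn}+Cr^2$. ∎

### A.4 Proofs: the lower bound

*Proof of Theorem 2.* Fix $i$ and reveal all positions except $X_i$. Move $X_i$ at unit speed along a segment of length $\lambda$ inside $\Omega$. Each $P_{ij}$ then has a bounded derivative $c_j$.

Let $d_j$ be the distance from $A_{ij}$ to the nearest other off-diagonal entry. Every other pair contains a node outside $\{i,j\}$. Averaging over the revealed positions, Lemma 1 gives
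$$\Pr[d_j\le t]\le C\min(1,n^2t).\tag{9}$$
Use the same noise at both ends of the segment. The ranks can differ only if $d_j\le C\lambda$ for some $j$. The total variation distance between the two experiments is therefore at most $Cn^3\lambda$.

For $\sigma>0$ there is a second bound. Given the revealed positions, let $\mathcal A$ be any event determined by the ranks. Along the segment, its probability has derivative $\mathbb E[1_{\mathcal A}\sum_jc_j\varepsilon_{ij}/\sigma^2]$.

Consider the vector field on $\mathbb R^N$ whose $ij$ coordinate is $c_j\min(1,d_j/\sigma)$ and whose other coordinates vanish. It is Lipschitz and has zero normal component on every wall $\{A_e=A_{e'}\}$. The divergence theorem on each ranking chamber shows that the derivative equals $\mathbb E[1_{\mathcal A}S]$, where
$$S=\sum_j\Big(\frac{V_j\varepsilon_{ij}}{\sigma^2}-\partial_{ij}V_j\Big),\qquad V_j=c_j(1-d_j/\sigma)_+.$$
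Gaussian integration by parts and (9) give, after averaging over positions,
$$\mathbb ES^2\le\sum_j\mathbb E\big[\sigma^{-2}V_j^2+|\nabla V_j|^2\big]\le Cn\sigma^{-2}\min(1,n^2\sigma).$$
Integrating along the segment and including the coupling bound,
$$\mathrm{TV}\le C\lambda\min\{\sqrt n/\sigma,\ n^{3/2}/\sqrt\sigma,\ n^3\}\le C'\lambda/r.$$

Take $\lambda=r/(2C')$, enlarging $C'$ if necessary. With probability tending to one, row $i$ of $P^*$ differs between the two endpoints by at least $c\lambda$ in root-mean-square. Indeed, the change in $P_{ij}$ is affine in $X_j$ with gradient of norm at least $c\lambda$, while $\mu_n,s_n$ change by $O(\lambda/n)$.

Apply the two-point testing bound and integrate over starting points in a fixed interior ball. Every estimator then has row error at least $cr$ with probability at least $c$. Averaging over $i$ shows that a constant fraction of rows have such an error with probability bounded below. ∎

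### A.5 Proofs: asymptotic equivalence

Put $r_0=\sigma/\sqrt n$, and let $T_0$ be the orthogonal complement of $\operatorname{span}(11^\top,P)$ in $T$.

For $M=\operatorname{Proj}(P+\varepsilon)$, both $\|M-P\|$ and the spectral norm of $\mathsf N_M-\mathsf N_P$ are $O_{\mathbb P}(r_0)$, because $\|\varepsilon\|_{\rm op}=O_{\mathbb P}(r_0)$. The identity $P+\varepsilon-M=\mathsf N_M(P+\varepsilon)\mathsf N_M$ and Lemma 5(a) give $M=P+\Pi_T\varepsilon+O_{\mathbb P}(r_0^2)$. Hence, in norm,
$$Q^{\rm raw}=P^*+s_n^{-1}\Pi_{T_0}\varepsilon+O_{\mathbb P}(r_0^2).\tag{10}$$

*Proof of Theorem 3, sufficiency.* Assume $n^2\sigma\to\infty$, so that $r\asymp r_0$. By a subsequence and diagonal argument, we may assume that $\sigma$ converges. It suffices to attain discrepancy $\epsilon r_0$ with probability at least $1-\epsilon$, for each fixed $\epsilon>0$.

Set
$$\Delta=s_n(P^*-\widehat Q),\qquad Q=\mu_011^\top+s_0\widehat Q,\qquad P'=\mu_011^\top+s_0P^*.$$
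By Theorem 1 and Lemma 5, $\Delta=\Delta_u+E$ with $\|u\|=O_{\mathbb P}(r_0)$ and $\|E\|=O_{\mathbb P}(r_0^2)$. In particular, $\max|\Delta_{ij}|=O_{\mathbb P}(\sigma)$. Also, $\max|P'_{ij}-P_{ij}|=O_{\mathbb P}(n^{-1/2})$.

Call a symmetric matrix $F$ a *calibration error* if there is a random function $\psi$ with $\sup|\psi|=O_{\mathbb P}(r_0)$ such that, for every fixed polynomial $\varpi$ on $\mathbb R^d$,
$$\frac1n\sum_i\Big|\frac1n\sum_jF_{ij}\varpi(X_j)-\int\psi(\kappa(X_i,y))\varpi(y)\,d\nu(y)\Big|=o_{\mathbb P}(r_0).\tag{11}$$
This class is closed under addition and contains every matrix with $\|F\|_1=o_{\mathbb P}(r_0)$. Diagonal entries below contribute only such matrices.

For each $\gamma>0$, we construct from the ranks a matrix $\hat\varepsilon$ with $\|\hat\varepsilon\|_{\rm op}=o_{\mathbb P}(1)$ and
$$\hat\varepsilon=\varepsilon+\Delta+\varepsilon^{(1)}+\Delta^{(1)}+F.\tag{12}$$
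Here $F$ is a calibration error and $\|\Delta^{(1)}\|\le C\gamma\|u\|+o_{\mathbb P}(r_0)$. Given the positions, $\varepsilon^{(1)}$ has independent centered upper-triangular entries. With probability tending to one, their average variance is at most $C\gamma^2\sigma^2$.

*Step 1: the construction when $\sigma\to0$.* Choose a bounded Lipschitz function $\omega$ such that $w=\omega p$ satisfies $\int_{\mathcal R}(w-1)^2\le\gamma^2$. Let $\Psi$ be the $\mathsf{Normal}(0,2)$ distribution function, and define
$$Y_{ij}(Q)=\operatorname{avg}_{k,l}\Big[1\{A_{kl}<A_{ij}\}-\Psi\Big(\frac{Q_{ij}-Q_{kl}}\sigma\Big)\Big],\qquad \hat\varepsilon_{ij}=\omega(Q_{ij})Y_{ij}(Q).$$

First consider $Y(P)$. Its summands are centered given the positions. Integrating the absolute value of a summand over any one of its four nodes gives at most $C(\sigma+|\varepsilon_{ij}|+|\varepsilon_{kl}|)$. Integrating a summand over $X_k,X_l,\varepsilon_{kl}$ gives $p(P_{ij})\varepsilon_{ij}+o(\sigma)$ in $L^2$, since $H$ is Lipschitz and differentiable almost everywhere.

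Let $O_{ij}=Y_{ij}(P)-p(P_{ij})\varepsilon_{ij}$. Separating disjoint, overlapping, and identical pairs $\{k,l\}$ gives
$$\mathbb EO_{ij}^2=o(\sigma^2)+O(\sigma^2/n+\sigma/n^2)=o(\sigma^2).$$
In a row average, two summands are uncorrelated unless they share $j$ or share $\{k,l\}$. The same count therefore gives
$$\mathbb E\Big|\frac1n\sum_j\omega(P_{ij})O_{ij}\varpi(X_j)\Big|^2=o(\sigma^2/n)+O(\sigma^2/n^2+\sigma/n^3)=o(r_0^2).$$
So $\omega(P)O$, with the product taken entrywise, is a calibration error with $\psi=0$.

Next consider $Y(Q)-Y(P)$. For any fixed function $f$ with $|f(z)|\le Ce^{-|z|}$,
$$\operatorname{avg}_{k,l}\sigma^{-1}f\big((P_{ij}-P_{kl})/\sigma\big)-p(P_{ij})\int f\longrightarrow0\quad\text{in }L^2.\tag{13}$$
Indeed, the conditional mean converges, and the conditional variance is $O(1/n+1/(n^2\sigma))$.

Let $a=s_0/s_n-1$ and $k_\sigma(z)=\sigma^{-1}\Psi'(z/\sigma)$. The linear term in the Taylor expansion of $Y_{ij}(Q)-Y_{ij}(P)$ is
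$$\operatorname{avg}_{k,l}k_\sigma(P_{ij}-P_{kl})\{\Delta_{ij}-\Delta_{kl}-a(P_{ij}-P_{kl})\}.$$
On a good event, each summand of the remainder is bounded by
$$C\sigma^{-1}e^{-|P_{ij}-P_{kl}|/\sigma}\{a^2\sigma+(\Delta_{ij}^2+\Delta_{kl}^2)/\sigma\}.$$
By (13), boundedness of $p$, and $\Delta_{ij}^2/\sigma\le C|\Delta_{ij}|$, the remainder is $o_{\mathbb P}(r_0)$ in $\|\cdot\|_1$. The term containing $a$ is also $o_{\mathbb P}(r_0)$, by (13) with the odd function $z\Psi'(z)$. The term containing $\Delta_{ij}$ is $p(P_{ij})\Delta_{ij}+o_{\mathbb P}(r_0)$ in the same norm.

In the term containing $\Delta_{kl}$, we may replace $\Delta$ by $\Delta_u$. After multiplication by $\omega(P_{ij})$, its row statistic in (11) is $-2n^{-1}\sum_{k\ne i}u_k\cdot L_{ik}$, where
$$L_{ik}=\operatorname{avg}_{j,l}\,\omega(P_{ij})\varpi(X_j)k_\sigma(P_{ij}-P_{kl})\phi(X_l).$$
Given $X_i,X_k$, this U-statistic has variance $O(1/n+1/(n^2\sigma))$. By Cauchy–Schwarz, replacing it by its conditional mean costs $o_{\mathbb P}(r_0)$. Thus (11) holds for this term with
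$$\psi=-\frac{2\omega}n\sum_ku_k\cdot(k_\sigma*m_{X_k}).$$

It remains to account for the weight $\omega(Q)-\omega(P)$. It is $o_{\mathbb P}(1)$ entrywise, while $\|Y(Q)-Y(P)\|_1=O_{\mathbb P}(r_0)$. It is $O_{\mathbb P}(n^{-1/2})$ in norm, while $\|O\|=o_{\mathbb P}(\sigma)$. Both products are negligible. For its product with $p(P)\varepsilon$, split the weight at $P'$. The part $\omega(Q)-\omega(P')$ contributes $O_{\mathbb P}(r_0\sigma)$ in $\|\cdot\|_1$. The part $\omega(P')-\omega(P)$ depends only on the positions, so its row statistics are $O_{\mathbb P}(r_0/\sqrt n)$.

This proves (12) with $\varepsilon^{(1)}=(w(P)-1)\varepsilon$ and $\Delta^{(1)}=(w(P)-1)\Delta$. The required bounds hold because every row average of $(w(P)-1)^2$ is at most $C\gamma^2$ with probability tending to one, by Lemma 1 and Hoeffding's inequality. Finally, $\hat\varepsilon$ has bounded entries and $\|\hat\varepsilon\|_1\to0$, so $\|\hat\varepsilon\|_{\rm op}\to0$.

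*Step 2: the construction when $\sigma$ has a positive limit.* Let $H_\sigma$ and $H_{n,\sigma}$ be the convolutions of $H$ and $H_n$ with the noise law. Their difference is $O_{\mathbb P}(n^{-1/2})$ in $C^1$, since $\|H_n-H\|_{L^2}=O_{\mathbb P}(n^{-1/2})$. As in Lemma 4, $\widetilde R_A=H_{n,\sigma}(A)+O_{\mathbb P}(1/n)$ in norm off the diagonal.

Choose a smooth function $\theta$ equal to the identity on a large interval, with $0\le\theta'\le1$ and $\theta'$ compactly supported. Set $g_\theta(s)=\mathbb E\theta(s+\varepsilon_{12})$ and
$$\hat\varepsilon=(\theta\circ H_\sigma^{-1})(\widetilde R_A)-g_\theta(Q).$$
The function $\rho=\theta\circ H_\sigma^{-1}\circ H_{n,\sigma}-\theta$ depends only on the positions and is $O_{\mathbb P}(r_0)$ in $C^1$. Up to $o_{\mathbb P}(r_0)$ in $\|\cdot\|_1$,
$$\hat\varepsilon=\{\theta(A)-g_\theta(P)\}+g_\theta'(P)\Delta+\rho(A)+\{g_\theta(P)-g_\theta(P')\}.$$
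The conditionally centered part of $\rho(A)$ has negligible row statistics. Its conditional mean and the last term are functions of $P_{ij}$ with $C^1$ norm $O_{\mathbb P}(r_0)$. They satisfy (11) by the uniform law of large numbers. For a large enough interval, the first two terms have the form required by (12). The operator norm bound follows because the first term has independent bounded centered entries and the rest of $\hat\varepsilon$ tends to zero in norm.

*Step 3: removing the calibration error.* Fix an integer $m$. Let $\mathcal S$ consist of the entrywise polynomials in $P$ of degree at most $m$. Let $\mathcal S_0$ be the orthogonal complement of $\operatorname{span}(11^\top,P)$ in $\mathcal S$.

Lemma 3 and boundedness of $p$ give $\|f(\kappa)-\Delta_u\|_{L^2}\ge c\operatorname{dist}(u,\mathcal N)$. The triangle inequality then gives $\|f(\kappa)-\Delta_u\|_{L^2}\ge c\|f(\kappa)\|_{L^2}$ whenever $f(\kappa)\perp1,\kappa$. Polynomials in $\kappa$ have finite rank, so convergence of finitely many sample moments yields
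$$\|S-\Pi_TS\|\ge c\|S\|\qquad(S\in\mathcal S_0)\tag{14}$$
with probability tending to one. The constant does not depend on $m$.

Let $\mathcal GF$ be the $T_0$ component of the least-squares fit of $F$ on $T_0+\mathcal S$. Explicitly, $\mathcal GF=\Pi_{T_0}(F-\widehat S)$, where $\widehat S\in\mathcal S_0$ solves
$$\langle\widehat S-\Pi_T\widehat S,S\rangle=\langle F,S\rangle-\langle\Pi_TF,S\rangle\qquad(S\in\mathcal S_0).\tag{15}$$
By (14), $\mathcal G$ is bounded uniformly in $m$. Since $\mathcal S$ has fixed dimension,
$$\mathcal G(\varepsilon+\Delta+\varepsilon^{(1)}+\Delta^{(1)})=\Pi_{T_0}\varepsilon+\Delta+O_{\mathbb P}(\gamma r_0)+o_{\mathbb P}(r_0),\tag{16}$$
with the $O_{\mathbb P}$ constant independent of $m$ and $\gamma$.

Now let $F$ be a calibration error. Let $\mathsf p_m$ project $L^2(H)$ onto polynomials of degree at most $m$. Because $\mathcal G$ annihilates $\mathcal S$, we may subtract $(\mathsf p_m\psi)(P)$ from $F$ and assume $\mathsf p_m\psi=0$. This does not increase $\|\psi\|_{L^2(H)}$. We have
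$$\int\psi(\kappa(x,y))\phi(y)\,d\nu(y)=\langle\psi,m_x/p\rangle_{L^2(H)},\qquad \mathbb E\|m_{X_1}/p\|^2_{L^2(H)}\le C\int_{\mathcal R}\frac{\mathbb Ep_{X_1}}p<\infty.$$
Hence $\beta_m^2=\mathbb E\|(\mathrm{Id}-\mathsf p_m)(m_{X_1}/p)\|^2_{L^2(H)}$ tends to zero as $m\to\infty$.

The matrix $\Pi_TF$ is a linear function of the row statistics $n^{-1}\sum_jF_{ij}\phi(X_j)$, and this map is bounded in both $\|\cdot\|$ and $\|\cdot\|_1$. By (11), $\Pi_TF$ is the sum of a matrix of norm $O_{\mathbb P}(\beta_mr_0)$ and a matrix that is $o_{\mathbb P}(r_0)$ in $\|\cdot\|_1$.

For a polynomial $f$ of degree at most $m$, (11) and the law of large numbers for $p_{X_i}/p$ in $L^2(H)$ give
$$\langle F,f(P)\rangle=\langle\psi,f\rangle_{L^2(H)}+o_{\mathbb P}(r_0)=o_{\mathbb P}(r_0).$$
Equations (14) and (15) now yield
$$\|\mathcal GF\|_1=O_{\mathbb P}(\beta_mr_0)+o_{\mathbb P}(r_0),\tag{17}$$
with the $O_{\mathbb P}$ constant independent of $m$.

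Define $\widehat{\mathcal G}$ in the same way from $\widehat Q$. Its defining subspaces are within $O_{\mathbb P}(r_0)$ of $T_0$ and $\mathcal S$, so $\widehat{\mathcal G}-\mathcal G$ has norm $O_{\mathbb P}(r_0)$. Both adjoints take values among matrices of bounded rank. By duality,
$$\|(\widehat{\mathcal G}-\mathcal G)\hat\varepsilon\|=O_{\mathbb P}(r_0)\,\|\hat\varepsilon\|_{\rm op}=o_{\mathbb P}(r_0).$$
Set $\widetilde Q=\widehat Q+s_0^{-1}\widehat{\mathcal G}\hat\varepsilon$. Choose $\gamma$ small and then $m$ large. Equations (10), (12), (16), and (17) give the required discrepancy. ∎

*Proof of Theorem 3, necessity.* Suppose $n^2\sigma$ is bounded along a subsequence. The matrix $\Pi_T\varepsilon$ has the same row means $\bar\varepsilon_i$ as $\varepsilon$, and it differs from $\Pi_{T_0}\varepsilon$ by $O_{\mathbb P}(\sigma/n)$. By (10), an estimator as in the theorem would therefore determine the $\bar\varepsilon_i$ from the ranks and positions, with mean absolute error $o_{\mathbb P}(r_0)$. We show this is impossible.

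Fix $i$. Call $j$ *isolated* if neither neighbor of $A_{ij}$ in the ranking lies in row $i$. The expected number of consecutive pairs of entries that share a node is $O(n^{3/2})$. Indeed, by Lemma 1, that many such pairs are expected to differ by at most $n^{-3/2}$. Only $O(n^{3/2})$ consecutive gaps are expected to be larger, since the range of the entries has bounded mean. By exchangeability, each $j$ is isolated with probability tending to one.

Condition on the positions, the ranks, and all entries except the isolated entries of row $i$. The remaining entries are independent Gaussians, each truncated to the interval between its neighbors.

By (9), for a small constant $c$, each $j$ has the following three properties with probability at least $3/4$: it is isolated, $|\varepsilon_{ij}|\le3\sigma$, and $d_j\ge c\sigma$. For such $j$, the truncation interval has Gaussian mass bounded below. The conditional density is then at most $C/\sigma$, so the conditional variance is at least $c\sigma^2$.

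With probability at least $1/2$, this holds for at least half of the indices $j$. The conditional standard deviation of $\bar\varepsilon_i$ is then at least $cr_0$. Its conditional law is log-concave, so its density is at most $C/r_0$. Every estimate of $\bar\varepsilon_i$ thus has error at least $c'r_0$ with probability at least $1/4$. Averaging over $i$ contradicts a mean absolute error of $o_{\mathbb P}(r_0)$. ∎
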